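# A nearly linear time approximation algorithm for nonconvex quadratic optimization over a ball with few constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the minimization of a quadratic function over the unit ball of $\mathbb R^n$ under $m$ quadratic constraints. No convexity is assumed, and all the Hessians lie in the span of the identity and $k$ normalized matrices. We prove that, up to an additive error $\varepsilon$, the problem can be restricted to a subspace whose dimension does not depend on $n$. For fixed $k$ this dimension is $O((m+1)\varepsilon^{-k/2})$ up to logarithmic factors, and the exponent cannot be lowered below $(k-1)/2$. A randomized Krylov construction finds such a subspace at the price of additional factors $\log n$. For fixed $k$, $m$ and $\varepsilon$, this gives a global approximation algorithm whose number of arithmetic operations is nearly linear in the input size. Ball, out-of-ball and linear constraints are satisfied exactly, and the other constraints up to $\varepsilon$. The result covers the Celis–Dennis–Tapia problem and does not require any convex relaxation to be tight.

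**Keywords** Quadratically constrained quadratic problems · Nonconvex programming · Krylov subspaces · Trust region subproblem · Fixed-parameter approximation

## 1 Introduction

This paper deals with problems of the form

$$
\text{(P)}\qquad \min\{f_0(x):\ f_j(x)\le 0,\ j=1,\dots,m,\ \ \|x\|\le 1\},
$$

where $f_0,\dots,f_m$ are arbitrary quadratic functions on $\mathbb R^n$. The case $m=0$ is the *trust region subproblem* (TRS). The case of one additional ellipsoid is the *Celis–Dennis–Tapia* (CDT) problem [8].

Beck and Pan [4], following Bienstock and Michalka [6], solved (P) when every constraint describes a ball, the complement of a ball or a half-space. Their branch and bound algorithm rests on two facts. A global minimizer is a local minimizer of the problem defined by its active constraints, and the local minimizers of a TRS are governed by its two smallest eigenvalues [15]. The resulting tree has $O(2^m)$ nodes, each of a cost that is a fixed polynomial in $n$. They stated their method for an abstract model, with a view to other classes of problems. The obvious next class has constraints with arbitrary Hessians.

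For that class, polynomial solvability with fixed $m$ was shown by Bienstock [5], building on Barvinok [2]; see also Grigoriev and Pasechnik [12]. The degree of the polynomial grows with $m$. Even for the CDT problem, the eigenvalue method of Sakaue et al. [19] takes $O(n^6)$ operations.

Much faster methods exist under hidden convexity. Hazan and Koren [13] approximated the TRS in time nearly linear in the number of nonzero entries. Carmon and Duchi [7] proved comparable rates for the Lanczos approach of Gould et al. [11]. Nearly linear time is also known for the generalized TRS [20], and first-order methods handle side constraints that keep a convex relaxation tight [14]. Such arguments do not reach the CDT problem, where the Hessian of the Lagrangian can be indefinite at a global minimizer [21].

We show that hidden convexity is not needed. Suppose that the Hessians lie in the span of the identity and $k$ matrices, normalized as in Sect. 2. One can always take $k\le m+1$, and the problem of [4] has $k=1$. Our results are the following.

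1. For fixed $k$, there is a subspace of dimension $\tilde O((m+1)\varepsilon^{-k/2})$, independent of $n$, with the following property. Every point of the ball has a substitute in the subspace with the same norm, the same linear terms, and quadratic terms within $\varepsilon$ (Corollary 3.1).
2. With high probability, a Krylov space whose dimension is larger only by logarithmic factors has the same property (Theorem 3.1).
3. An $\varepsilon$-solution of (P) is found with high probability in
$$O(N\,\mathrm{nnz}+kN^2n)+2^mN^{O(k)}$$
arithmetic operations. Here $\mathrm{nnz}$ counts the nonzero entries of the $k$ matrices, and $N=\tilde O((m+1)\varepsilon^{-k/2})$ for fixed $k$ (Theorem 4.1). The error is additive, and constraints whose Hessian is not a multiple of the identity may be violated by $\varepsilon$.
4. The subspace in item 1 may need dimension $\frac12(4\varepsilon)^{-(k-1)/2}$. Unless $\mathrm{FPT}=\mathrm{W}[1]$, no deterministic algorithm finds $\varepsilon$-solutions in time $F(m)\,\mathrm{poly}(n,1/\varepsilon)$ (Sect. 6).

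We know of no earlier approximation algorithm for (P) in which the exponent of $n$ is independent of $m$, and of no nearly linear time algorithm for the general CDT problem.

Several ingredients are not new. The Krylov space is the multiparameter moment matching space of model reduction [9]. The polynomial filters of Lemma 3.2 are standard in the analysis of block Lanczos methods [16,18]. The bound on the number of negative eigenvalues at a minimizer is classical [15,21], and eigenvalue counts are also the basis of the topological theory of quadrics in [1]. The reduced problem is solved by combining the enumeration of [4,6] with [12]. The main new step is Proposition 3.1, in which a logarithmic penalty turns the eigenvalue bound into an approximation of *all* attainable values of the quadratic forms.

Section 2 fixes the model. Section 3 constructs the subspace, and Sect. 4 gives the algorithm. Section 5 specializes it to the problem of [4] and to ellipsoidal constraints. Section 6 contains the lower bounds.

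**Notations** We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\mathrm{dist}$ for the Euclidean distance. The Chebyshev polynomial of degree $d$ is $T_d$. The notation $\tilde O$ hides logarithmic factors, and $C$ is an absolute constant. The *compression* of a symmetric matrix $A$ to a subspace $H$ is the operator $z\mapsto\Pi Az$ on $H$, where $\Pi$ is the orthogonal projector onto $H$.

## 2 The model

Let $A_1,\dots,A_k$ be symmetric $n\times n$ matrices, with $k\ge1$, and put

$$
A(\theta)=\sum_{i=1}^k\theta_iA_i,\qquad q(x)=(x^TA_1x,\dots,x^TA_kx)^T .
$$

We assume that the matrices have been scaled so that

$$
\|A(\theta)\|\le\|\theta\|\quad\text{for all }\theta\in\mathbb R^k. \tag{2.1}
$$

This holds, for instance, if $\sum_i\|A_i\|^2\le1$. Since $\theta^T(q(x)-q(y))=(x-y)^TA(\theta)(x+y)$, it follows that

$$
\|q(x)-q(y)\|\le2\|x-y\|\quad\text{whenever }\|x\|,\|y\|\le1. \tag{2.2}
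$$

The functions in (P) are given as

$$
f_j(x)=c_j^Tq(x)+\alpha_j\|x\|^2+2b_j^Tx+\beta_j,\qquad j=0,\dots,m.
$$

The objective is scaled so that $\|c_0\|,|\alpha_0|,\|b_0\|\le1$ and $\beta_0=0$. Ball, out-of-ball and linear constraints are represented with $c_j=0$. We write $\mathrm{val}$ for the optimal value of (P), which is $+\infty$ if (P) is infeasible.

**Definition 2.1** A vector $x$ is an **$\varepsilon$-solution** of (P) if

$$
\|x\|\le1,\qquad f_j(x)\le\varepsilon\|c_j\|\quad(j=1,\dots,m),\qquad f_0(x)\le \mathrm{val}+\varepsilon .
$$

In particular, an $\varepsilon$-solution satisfies every constraint with $c_j=0$ exactly.

**Definition 2.2** Let $L\subseteq\mathbb R^n$ be a subspace. A subspace $V\supseteq L$ is an **$\varepsilon$-kernel for $L$** if for every $x$ with $\|x\|\le1$ there is $x'\in V$ such that

$$
x'-x\perp L,\qquad\|x'\|=\|x\|,\qquad\|q(x')-q(x)\|\le\varepsilon .
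$$

If $b_0,\dots,b_m\in L$, then such a pair satisfies

$$
|f_j(x')-f_j(x)|\le\varepsilon\|c_j\|,\qquad j=0,\dots,m. \tag{2.3}
$$

Thus one kernel serves all the problems with Hessians in the given span and linear terms in $L$.

Running times count exact arithmetic operations, comparisons, square roots and draws of uniformly random integers. The feasible set need not contain a rational point. The algorithm therefore returns $x=Yy$, where $Y$ has orthonormal columns and $y$ is a short vector given by a real univariate representation [3], that is, by rational functions of a specified root of one polynomial. The entries of $y$ can be approximated to any accuracy by bisection.

## 3 The main construction

For a subspace $U\subseteq\mathbb R^n$ and an integer $D\ge0$, define

$$
K_D(U)=\mathrm{span}\{A(\theta)^ju:\ \theta\in\mathbb R^k,\ 0\le j\le D,\ u\in U\}.
$$

Although the matrices $A_i$ need not commute, the dimension of this space grows only polynomially in $D$.

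**Lemma 3.1** *Let the columns of $Y_0$ span $U$. For nonzero $\nu\in\mathbb Z^k_+$ define*

$$
Y_\nu=\sum_{i:\,\nu_i>0}A_iY_{\nu-e_i}. \tag{3.1}
$$

*Then $K_D(U)$ is spanned by the columns of the $\binom{D+k}{k}$ matrices $Y_\nu$ with $|\nu|=\sum_i\nu_i\le D$.*

*Proof* Induction on $j$ gives $A(\theta)^jY_0=\sum_{|\nu|=j}\theta^\nu Y_\nu$. The values of a vector polynomial span the same space as its coefficients. □

For example, when $k=2$ the blocks of degree two are $A_1^2Y_0$, $(A_1A_2+A_2A_1)Y_0$ and $A_2^2Y_0$. The two mixed products are never needed separately.

Given $\varepsilon,\eta\in(0,\frac12]$, we use the parameters

$$
p=k+2,\qquad\omega=\frac\varepsilon5,\qquad\kappa=\frac{\omega}{\ln(1+\omega^{-2})},\qquad\delta=\frac\kappa{20}, \tag{3.2}
$$

$$
\tau=\frac{\eta(\delta/3)^k}{2p\sqrt n},\qquad\Gamma=\frac{p\sqrt n}{\tau},\qquad S=\lceil1/\tau\rceil, \tag{3.3}
$$

$$
d=\left\lceil\delta^{-1/2}\log_2\frac{24\sqrt p\,\Gamma}{\delta^2}\right\rceil. \tag{3.4}
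$$

**Theorem 3.1** *Assume (2.1), and let $L$ be a subspace of dimension $\ell\le n-p$. Let $G$ be an $n\times p$ matrix whose entries are independent and uniform on $\{i/S:\ i=-S,\dots,S\}$. With probability at least $1-\eta$, the space $K_{2d}(L+\mathrm{Range}(G))$ is an $\varepsilon$-kernel for $L$. Its dimension is at most $(\ell+p)\binom{2d+k}{k}$, and*

$$
\binom{2d+k}{k}\le\left(C\,\varepsilon^{-1/2}\log^{3/2}\frac{n}{\varepsilon\eta}\right)^k. \tag{3.5}
$$

If $\ell>n-p$, then $\mathbb R^n$ itself is a kernel of dimension less than $\ell+p$.

The proof has three parts. Section 3.1 concerns a single matrix, Sect. 3.2 contains the penalty argument, and Sect. 3.3 treats the random vectors.

### 3.1 Two lemmas on a single matrix

In this subsection $\Gamma\ge1$ is arbitrary, $\delta\in(0,1)$, and $d$ is given by (3.4). Since $T_d(1+2\delta/3)\ge\frac12(1+\sqrt\delta)^d\ge\frac12 2^{d\sqrt\delta}$, we have

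$$
T:=T_d(1+2\delta/3)\ge12\sqrt p\,\Gamma/\delta^2. \tag{3.6}
$$

Let $B$ be a self-adjoint operator with $\|B\|\le1$ on a Euclidean space $H$ of dimension at least $p$. Let $\mu_1\le\mu_2\le\cdots$ be its eigenvalues and $u_1,u_2,\dots$ corresponding orthonormal eigenvectors. We are given $b\in H$ with $\|b\|\le1$, and $g_1,\dots,g_p\in H$ with

$$
\|g_i\|\le\Gamma,\qquad u_i^Tg_i=1,\qquad u_j^Tg_i=0\quad(i,j\le p,\ j\ne i). \tag{3.7}
$$

Let $W\subseteq H$ be a subspace containing $B^jg_i$ for $0\le j\le2d$ and $B^jb$ for $0\le j<2d$.

Denote by $P_-$ the spectral projector of $B$ onto the eigenvalues smaller than $\mu_p-\delta$. For $\gamma\le\mu_p-2\delta$, put

$$
R_\gamma=\sum_{j:\ \mu_j\ge\mu_p-\delta}\frac{u_ju_j^T}{\mu_j-\gamma}.
$$

Then $0\preceq R_\gamma\preceq\delta^{-1}I$ and $R_\gamma(B-\gamma I)=I-P_-$.

**Lemma 3.2** *The following statements hold.*

(1) *$W$ has a $p$-dimensional subspace on which $w^TBw\le(\mu_p+2\delta)\|w\|^2$.*

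(2) *$\mathrm{dist}(P_-z,W)\le\delta/4$ whenever $\|z\|\le1$.*

(3) *$\mathrm{dist}(R_\gamma b,W)\le\delta/4$ whenever $\gamma\le\mu_p-2\delta$.*

*Proof* For $a\ge-2$ let $\chi_a(\mu)=T_d(1+2(a-\mu)/3)$. This polynomial is bounded by one in absolute value on $[a,a+3]$, an interval that contains every eigenvalue $\mu_j\ge a$. It is positive and decreasing for $\mu\le a$, and it is at least $T$ for $\mu\le a-\delta$.

(1) Take $a=\mu_p+\delta$ and $w_i=\chi_a(B)g_i/\chi_a(\mu_i)\in W$ for $i\le p$. Let $w=\sum_is_iw_i$. By (3.7), $u_i^Tw=s_i$ for $i\le p$. Hence the $w_i$ are independent and $\|s\|\le\|w\|$.

The component of $w_i$ along the eigenvalues exceeding $a$ has norm at most $\Gamma/T$. These eigenvalues exceed $a$ by at most two, so

$$
w^TBw\le a\|w\|^2+2p\,\Gamma^2T^{-2}\|s\|^2\le(a+\delta)\|w\|^2 .
$$

(2) Suppose that $\mu_i<\mu_p-\delta$, so that $i<p$. The vector $g_i-u_i$ lies in the span of the $u_j$ with $j>p$, and its norm is at most $\Gamma$. The vector $\chi_{\mu_p}(B)^2g_i/\chi_{\mu_p}(\mu_i)^2\in W$ therefore shows that

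$$
\mathrm{dist}(u_i,W)\le\Gamma/\chi_{\mu_p}(\mu_i)^2 . \tag{3.8}
$$

Thus $\mathrm{dist}(P_-z,W)\le\sqrt p\,\Gamma/T^2\le\delta/4$.

(3) Take $a=\mu_p-\delta$, so that $\gamma\le a-\delta$, and define the polynomial

$$
h(\mu)=\frac{1-\chi_a(\mu)/\chi_a(\gamma)}{\mu-\gamma}.
$$

Its degree is $d-1$, so $h(B)b\in W$. On $[a,a+3]$ we have

$$
|h(\mu)-(\mu-\gamma)^{-1}|\le\frac1{\delta T},\qquad|h(\mu)|\le\frac2\delta .
$$

A polynomial of degree at most $d$ that is bounded by one on $[-1,1]$ is bounded by $|T_d|$ outside that interval [17]. Consequently, for $\mu<a$,

$$
|h(\mu)|\le(2/\delta)\chi_a(\mu)\le(2/\delta)\chi_{\mu_p}(\mu).
$$

The vector $h(B)b-R_\gamma b$ is the sum of $\sum_{\mu_i<a}h(\mu_i)(u_i^Tb)u_i$ and a vector of norm at most $1/(\delta T)$. By (3.8) and (3.6),

$$
\mathrm{dist}(R_\gamma b,W)\le\frac{2\sqrt p\,\Gamma}{\delta T}+\frac1{\delta T}\le\frac\delta4 .\qquad\square
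$$

The next lemma says that a force orthogonal to $W$ has almost no effect at a stationary point whose multiplier lies at the bottom of the spectrum.

**Lemma 3.3** *Let $z,\rho\in H$ have norms at most one, and let $\rho\perp W$. If*

$$
\lambda\le\mu_p+3\delta\qquad\text{and}\qquad\|(B-\lambda I)z+b+\rho\|\le\delta,
$$

*then $\rho^Tz\le10\delta$.*

*Proof* Put $\gamma=\lambda-5\delta\le\mu_p-2\delta$, $R=R_\gamma$ and $e=(B-\gamma I)z+b+\rho$. Then $\|e\|\le6\delta$. Applying $R$ to the definition of $e$ gives

$$
z=P_-z-Rb-R\rho+Re .
$$

Since $\rho\perp W$, Lemma 3.2 bounds both $|\rho^TP_-z|$ and $|\rho^TRb|$ by $\delta/4$. Since $R\succeq0$, we have $\rho^TRe-\rho^TR\rho\le\frac14e^TRe$. Hence

$$
\rho^Tz\le\frac\delta2+\frac{(6\delta)^2}{4\delta}\le10\delta.\qquad\square
$$

### 3.2 The penalty argument

We return to the parameters (3.2). Let $H=L^\perp$, assume that $\dim H\ge p$, and let $\Pi$ be the projector onto $H$.

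Fix a subset $\Theta$ of the unit ball of $\mathbb R^k$, with $|\Theta|\le(3/\delta)^k$, such that every point of the ball is within distance $\delta$ of $\Theta$. A maximal $\delta$-separated set has these properties. For each $\hat\theta\in\Theta$, fix an ordered orthonormal eigenbasis of the compression of $A(\hat\theta)$ to $H$.

**Definition 3.1** A subspace $\mathcal G\subseteq\mathbb R^n$ is **$\Gamma$-good** if, for every $\hat\theta\in\Theta$, it contains vectors $g_1,\dots,g_p$ that satisfy (3.7) with respect to the eigenbasis of $\hat\theta$.

The projections $\Pi g_i$ then satisfy (3.7) as well.

**Proposition 3.1** *Let $\mathcal G$ be $\Gamma$-good for some $\Gamma\ge1$, and let $d$ be given by (3.4). Then $V=K_{2d}(L+\mathcal G)$ is an $\varepsilon$-kernel for $L$.*

*Proof* Fix $x$ with $\|x\|\le1$, and put $x_L=x-\Pi x$ and $r=\|\Pi x\|$. If $r=0$, then $x\in V$, so we assume that $r>0$. Let $W=V\cap H$, and let $\Pi'$ be the projector onto $V^\perp$. Since $L\subseteq V$, the space $H$ is the orthogonal sum of $W$ and $V^\perp$.

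*Step 1: a penalized problem.* Let $\bar z$ be a global minimizer of the smooth function

$$
\Phi(z)=\sqrt{\|q(x_L+z)-q(x)\|^2+\omega^2}+\kappa\ln\left(1+\frac{\|\Pi'z\|^2}{\omega^2}\right)
$$

over the sphere $\{z\in H:\|z\|=r\}$. Put $\bar x=x_L+\bar z$ and $t=\|\Pi'\bar z\|$. By (3.2) we have $\Phi(\Pi x)\le2\omega$, and hence

$$
\|q(\bar x)-q(x)\|\le2\omega. \tag{3.9}
$$

Define

$$
\theta=\frac{q(\bar x)-q(x)}{\sqrt{\|q(\bar x)-q(x)\|^2+\omega^2}},\qquad\rho=\frac{\kappa\,\Pi'\bar z}{\omega^2+t^2}.
$$

Then $\|\theta\|<1$, $\rho\perp W$ and $\|\rho\|\le\kappa/(2\omega)\le1$. The Lagrange condition at $\bar z$ provides $\lambda\in\mathbb R$ with

$$
\Pi A(\theta)\bar x+\rho=\lambda\bar z. \tag{3.10}
$$

*Step 2: passing to the net.* Choose $\hat\theta\in\Theta$ with $\|\hat\theta-\theta\|\le\delta$. Let $B$ be the compression of $A(\hat\theta)$ to $H$, and let $b=\Pi A(\hat\theta)x_L$. By (2.1), $\|B\|\le1$ and $\|b\|\le1$.

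Consider the spaces

$$
E_j=\mathrm{span}\{A(\hat\theta)^iu:\ 0\le i\le j,\ u\in L+\mathcal G\}.
$$

Each contains $L$, so $\Pi E_j\subseteq E_j$. Therefore $B$ maps $E_j\cap H$ into $E_{j+1}\cap H$. Moreover, $\Pi g_i\in E_0$, $b\in E_1$ and $E_{2d}\subseteq V$. It follows that $B$, $b$, $W$ and the vectors $\Pi g_i$ satisfy the assumptions of Sect. 3.1. By (3.10) and (2.1),

$$
\|(B-\lambda I)\bar z+b+\rho\|=\|\Pi(A(\hat\theta)-A(\theta))\bar x\|\le\delta. \tag{3.11}
$$

*Step 3: the multiplier lies at the bottom of the spectrum.* The subspace in Lemma 3.2(1) has dimension $k+2$. It therefore contains a vector $w$ with $\|w\|=r$ that satisfies the $k+1$ linear equations

$$
w^T\bar z=0,\qquad w^TA_i\bar x=0\quad(i=1,\dots,k).
$$

The curve $z(s)=\bar z\cos s+w\sin s$ stays on the sphere. Along it,

$$
q_i(x_L+z(s))=q_i(\bar x)+s^2\left(w^TA_iw-\bar x^TA_i\bar z\right)+O(s^3).
$$

Also $\|\Pi'z(s)\|^2=t^2\cos^2s$, because $w\in V$. Using (3.10), we obtain

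$$
\begin{aligned}
\Phi(z(s))-\Phi(\bar z)&=s^2\left(w^TA(\theta)w-\bar x^TA(\theta)\bar z-\rho^T\bar z\right)+O(s^3)\\
&=s^2\left(w^TA(\theta)w-\lambda r^2\right)+O(s^3).
\end{aligned}
$$

Since $\bar z$ is a minimizer,

$$
\lambda r^2\le w^TA(\theta)w\le w^TBw+\delta r^2\le(\mu_p+3\delta)r^2. \tag{3.12}
$$

*Step 4: the minimizer is close to $V$.* By (3.11) and (3.12), Lemma 3.3 applies and gives

$$
\frac{\kappa t^2}{\omega^2+t^2}=\rho^T\bar z\le10\delta=\frac\kappa2 .
$$

Thus $t\le\omega$.

Let $z'$ be the projection of $\bar z$ onto $W$, rescaled to have norm $r$. If that projection is zero, take any $z'\in W$ of norm $r$. In both cases

$$
\|z'-\bar z\|^2=t^2+\left(r-\sqrt{r^2-t^2}\right)^2\le2t^2 .
$$

The vector $x'=x_L+z'$ belongs to $V$, and it satisfies $x'-x\perp L$ and $\|x'\|=\|x\|$. By (2.2) and (3.9),

$$
\|q(x')-q(x)\|\le2\sqrt2\,\omega+2\omega\le\varepsilon.\qquad\square
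$$

*Remark* The function $\Phi$ is used only in the proof and is never minimized by the algorithm. Its logarithmic term has a total size of at most $\omega$, yet it pulls with $\rho^T\bar z>\kappa/2$ at every distance $t>\omega$ from $V$. This is what permits $\delta$ to be of order $\varepsilon/\log(1/\varepsilon)$, and it leads to the exponent $k/2$.

### 3.3 The starting vectors

*Proof of Theorem 3.1* Fix $\hat\theta\in\Theta$, and let $U$ be the matrix of its first $p$ eigenvectors. Put $Z=U^TG$.

Condition on all the columns of $G$ except the $i$th, and choose a unit vector $v\in\mathbb R^p$ orthogonal to the corresponding $p-1$ columns of $Z$. The distance from the $i$th column of $Z$ to the span of the others is at least $|(Uv)^TGe_i|$.

The unit vector $Uv$ has an entry of absolute value at least $1/\sqrt n$. Condition also on all the entries of $Ge_i$ except the corresponding one. The event $|(Uv)^TGe_i|<\tau$ then confines that entry to an interval of length at most $2\tau\sqrt n$. Its probability is at most

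$$
\frac{2\tau\sqrt n\,S+1}{2S+1}\le2\tau\sqrt n .
$$

By the union bound and (3.3), with probability at least $1-\eta$ all these distances, for all $i$ and $\hat\theta$, are at least $\tau$.

On this event each $Z$ is invertible, and the rows of $Z^{-1}$ have norms at most $1/\tau$. The vectors $g_i=GZ^{-1}e_i$ satisfy $U^Tg_i=e_i$ and

$$
\|g_i\|\le\sqrt{np}\cdot\sqrt p/\tau=\Gamma .
$$

Thus $\mathrm{Range}(G)$ is $\Gamma$-good, and Proposition 3.1 applies.

The dimension bound follows from Lemma 3.1. Finally, $\delta$ is of order $\varepsilon/\log(1/\varepsilon)$, and

$$
d=O\left(\delta^{-1/2}\left(k\log(1/\delta)+\log(n/\eta)\right)\right).
$$

Together with $\binom{2d+k}{k}\le(e(1+2d/k))^k$, this gives (3.5). □

The dependence on $n$ can be removed altogether if one asks only for existence.

**Corollary 3.1** *Assume (2.1), and let $\varepsilon\in(0,\frac12]$. Every subspace $L$ of dimension $\ell$ has an $\varepsilon$-kernel of dimension at most*

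$$
C_k(\ell+1)\left(\varepsilon^{-1/2}\log^{3/2}\frac{\ell+2}{\varepsilon}\right)^k,
$$

*where $C_k$ depends only on $k$.*

*Proof* We may assume that $n\ge\ell+p$. Use the parameters for accuracy $\varepsilon/2$, and let $\mathcal G$ be the span of the first $p$ eigenvectors of all $\hat\theta\in\Theta$. This space is $1$-good. Proposition 3.1 and Lemma 3.1 give an $(\varepsilon/2)$-kernel $V_1$ of dimension

$$
n_1\le(\ell+1)(2/\varepsilon)^{O_k(1)}.
$$

If $n_1<\ell+p$, we are done. Otherwise, the compressions of the $A_i$ to $V_1$ satisfy (2.1). We apply Theorem 3.1 inside $V_1$ with accuracy $\varepsilon/2$ and $\eta=\frac12$. The two errors add up, and the resulting dimension has the stated bound. □

## 4 The inner solver and the algorithm

On a kernel we can afford a method whose cost is a high power of the dimension. We use the following special case of the sampling theorem of Grigoriev and Pasechnik.

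**Theorem** ([12]) *Given $s\ge1$ quadratic equations in $N\ge2$ real variables, one can compute, in $N^{O(s)}$ arithmetic operations, a finite set of solutions that meets every connected component of the solution set. The points are given by real univariate representations of degree $N^{O(s)}$.*

The sign of a quadratic polynomial at such a point can also be determined in $N^{O(s)}$ operations [3].

**Lemma 4.1** *Let $h_1,\dots,h_M$ be quadratic polynomials in at most $N$ variables, with $N\ge\max\{M,2\}$. Suppose that their Hessians span a space of dimension at most $k+1$. In $2^MN^{O(k)}$ operations one can find a solution of $h_1\le0,\dots,h_M\le0$ or determine that there is none.*

*Proof* For each $E\subseteq\{1,\dots,M\}$, consider the system $h_j=0$, $j\in E$. Gaussian elimination turns it into affine equations together with at most $k+1$ quadratic equations. Parametrize the solutions of the affine equations, if there are any, and apply the sampling theorem to the remaining ones. Test every sample point against all the inequalities. The total cost is as stated.

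Suppose that the inequalities have a solution. Choose one whose active set $E$ is maximal under inclusion, and let $\mathcal C$ be its connected component in $\{h_j=0,\ j\in E\}$. The feasible points of $\mathcal C$ form a nonempty closed subset of $\mathcal C$. By maximality, all the inequalities outside $E$ are strict at each of these points, so the subset is also open in $\mathcal C$. Hence all of $\mathcal C$ is feasible, including its sample point. □

**Algorithm K**

> (1) If $n<m+k+3$, set $Y=I$ and go to step 4. Otherwise, compute (3.2)–(3.4) with $\varepsilon/2$ in place of $\varepsilon$, and draw $G$ as in Theorem 3.1.
>
> (2) Starting from $Y_0=[\,b_0\ \cdots\ b_m\ \ G\,]$, compute the blocks $Y_\nu$, $|\nu|\le2d$, by (3.1).
>
> (3) Compute a matrix $Y$ whose columns form an orthonormal basis of the span of these blocks.
>
> (4) Form the polynomials $y\mapsto f_j(Yy)$. For a level $\zeta$, consider the system
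> $$\|y\|^2\le1,\qquad f_j(Yy)\le\tfrac\varepsilon2\|c_j\|\quad(j=1,\dots,m),\qquad f_0(Yy)\le\zeta .$$
>
> (5) If the system with $\zeta=4$ has no solution, report that (P) is infeasible. Otherwise, use Lemma 4.1 to bisect on $\zeta\in[-4,4]$ to accuracy $\varepsilon/2$. Return $x=Yy$ for the solution $y$ found at the lowest feasible level.

**Theorem 4.1** *Let (P) be normalized as in Sect. 2, and let $\varepsilon,\eta\in(0,\frac12]$. With probability at least $1-\eta$, Algorithm K returns an $\varepsilon$-solution or correctly reports infeasibility. Put*

$$
N=(m+k+3)\left(C\,\varepsilon^{-1/2}\log^{3/2}\frac n{\varepsilon\eta}\right)^k .
$$

*The algorithm uses at most $2kN$ products of a matrix $A_i$ with a vector, and*

$$
O(N\,\mathrm{nnz}+kN^2n)+2^mN^{O(k)}
$$

*operations in total, where $\mathrm{nnz}$ is the total number of nonzero entries of $A_1,\dots,A_k$.*

*Proof* By Theorem 3.1 and Lemma 3.1, with probability at least $1-\eta$ the range of $Y$ is an $(\varepsilon/2)$-kernel for $\mathrm{span}\{b_0,\dots,b_m\}$. Assume that this happens.

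If (P) is feasible, apply (2.3) to an optimal solution. This shows that the system in step 4 has a solution for $\zeta=\mathrm{val}+\varepsilon/2$. Since $|f_0|\le4$ on the unit ball, it also has a solution for $\zeta=4$. Infeasibility is therefore not reported, and the bisection ends at a point with $f_0(x)\le\mathrm{val}+\varepsilon$. Every returned point satisfies the other conditions of Definition 2.1 by construction.

Step 2 generates at most $N$ vectors. Each of them, and each column of $Y$, is multiplied at most once by each $A_i$. Orthogonalization and the computation of $Y^TA_iY$ and $Y^Tb_j$ take $O(kN^2n)$ further operations.

The system in step 4 has $m+2$ inequalities, with Hessians in the span of $I$ and the $k$ matrices $Y^TA_iY$. Lemma 4.1 is called $O(\log(1/\varepsilon))$ times, and this factor is absorbed in $N^{O(k)}$. □

For fixed $k,m,\varepsilon,\eta$, the running time is $(\mathrm{nnz}+n)\log^{O(1)}n$. Since $(\log n)^{O(k^2)}\le F(k)\,n$ for a suitable function $F$, the algorithm is also a fixed-parameter approximation scheme in $m$, $k$ and $\varepsilon$.

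## 5 Application to ball and ellipsoid constraints

We begin with the problem of Beck and Pan. It consists of minimizing $\frac12x^TQx-g^Tx$ under $M$ ball, out-of-ball and linear constraints, one of which is a ball $\|x-w\|\le r$ with $r>0$.

**Corollary 5.1** *Suppose that this problem is feasible and that a positive bound $\sigma\ge\|Q\|$ is given. Put $\Delta=\sigma r^2+r\|Qw-g\|$. With probability at least $1-\eta$, one can find an exactly feasible point whose value is within $\varepsilon\Delta$ of the optimum. This takes*

$$
N=O\left(M\varepsilon^{-1/2}\log^{3/2}\frac n{\varepsilon\eta}\right)
$$

*products with $Q$ and $O(N^2n)+2^MN^{O(1)}$ further operations.*

*Proof* Substitute $x=w+r\tilde x$, discard the constant in the objective, and divide the objective by $\Delta$. The result is an instance of (P) with $k=1$, $A_1=Q/\sigma$ and $c_j=0$ for $j\ge1$. Apply Theorem 4.1. □

Here the kernel is an ordinary block Krylov space. The reduced problem again has only ball, out-of-ball and linear constraints, so it is of the type treated by the branch and bound method of [4]. The cost of each node of that method then involves $n$ only through a logarithm.

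Exact feasibility can also be obtained for general Hessians when the constraints are convex and the origin satisfies them with a margin.

**Corollary 5.2** *In the setting of Theorem 4.1, suppose that $f_1,\dots,f_m$ are convex and that $f_j(0)\le-\sigma\|c_j\|$ for $j=1,\dots,m$, where $\sigma\in(0,1]$ is known. With probability at least $1-\eta$, one can find a feasible point of value at most $\mathrm{val}+\varepsilon$. The cost is that of Theorem 4.1 with $\sigma\varepsilon/7$ in place of $\varepsilon$.*

*Proof* Let $x$ be an $\varepsilon'$-solution with $\varepsilon'=\sigma\varepsilon/7$, and put $\tilde x=\sigma x/(\sigma+\varepsilon')$. Convexity gives

$$
f_j(\tilde x)\le\frac{\sigma}{\sigma+\varepsilon'}\,\varepsilon'\|c_j\|-\frac{\varepsilon'}{\sigma+\varepsilon'}\,\sigma\|c_j\|=0 .
$$

The objective is $6$-Lipschitz on the unit ball, and $\|\tilde x-x\|\le\varepsilon'/\sigma$. Hence $f_0(\tilde x)\le\mathrm{val}+\varepsilon'+6\varepsilon'/\sigma\le\mathrm{val}+\varepsilon$. □

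For the CDT problem we have $m=1$ and $k=2$. An $\varepsilon$-solution is therefore obtained from $O(\varepsilon^{-1}\log^3(n/(\varepsilon\eta)))$ matrix-vector products, whether or not the problem has a duality gap.

## 6 Lower bounds

The first bound shows that Corollary 3.1 is optimal up to logarithms and one factor $\varepsilon^{-1/2}$ in its dependence on $\varepsilon$. It uses the packing argument familiar from the approximation of a ball by polytopes.

**Proposition 6.1** *For $k\ge2$ and $\varepsilon\in(0,\frac14]$, there are diagonal matrices satisfying (2.1) for which every $\varepsilon$-kernel for $L=\{0\}$ has dimension at least $\frac12(4\varepsilon)^{-(k-1)/2}$.*

*Proof* By comparing volumes, a maximal $2\sqrt\varepsilon$-separated subset of the unit ball of $\mathbb R^{k-1}$ has $n\ge(2\sqrt\varepsilon)^{-(k-1)}$ points. Lift them to unit vectors $a_1,\dots,a_n$ on a hemisphere in $\mathbb R^k$. Distances do not decrease, so $1-a_j^Ta_l\ge2\varepsilon$ for $j\ne l$.

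Let $A_i$ be the diagonal matrix whose $j$th entry is the $i$th coordinate of $a_j$. Then (2.1) holds and $q(x)=\sum_jx_j^2a_j$.

Let $V$ be an $\varepsilon$-kernel, with projector $P$. For each $l$ there is a unit vector $x\in V$ with $\|q(x)-a_l\|\le\varepsilon$. Hence

$$
2\varepsilon(1-x_l^2)\le\sum_jx_j^2(1-a_j^Ta_l)=1-a_l^Tq(x)\le\varepsilon .
$$

It follows that $\|Pe_l\|^2\ge x_l^2\ge\frac12$. Summing over $l$ gives $\dim V=\mathrm{tr}\,P\ge n/2$. □

The second bound explains why we settle for approximation. For general Hessians, the running time $2^m\mathrm{poly}(n)$ of [4] has no exact counterpart under the standard assumption of parameterized complexity. The reduction is elementary, and we include it for completeness.

**Proposition 6.2** *Unless $\mathrm{FPT}=\mathrm W[1]$, there is no computable function $F$ for which a deterministic algorithm finds $\varepsilon$-solutions of all feasible rational instances of (P) with $k\le m$ in $F(m)\,\mathrm{poly}(\mathcal L,1/\varepsilon)$ bit operations, where $\mathcal L$ is the input length.*

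*Proof* Deciding whether a graph on $\{1,\dots,K\}$ has a clique of size $s$ is $\mathrm W[1]$-hard in $s$ [10]. Write the edges as pairs $(u,v)$ with $u<v$.

Introduce scalars $y_1,\dots,y_s$. For each pair $i<j$, introduce a separate vector $z$ indexed by the edges, and impose

$$
\sum z_{uv}^2=1,\quad\sum uz_{uv}^2=y_i,\quad\sum vz_{uv}^2=y_j,\quad\sum(u^2+v^2)z_{uv}^2\le y_i^2+y_j^2 .
$$

Restrict the vector of all the variables to the ball of radius $R=2sK$, and take the zero objective. A clique, listed in increasing order, gives a feasible point.

Conversely, suppose that a point of the ball violates each condition by at most $\xi=1/(100R^2)$. For each pair $i<j$, expanding the squares gives

$$
\sum z_{uv}^2\left[(u-y_i)^2+(v-y_j)^2\right]\le\xi(1+4R+R^2)\le0.06 .
$$

Since $\sum z_{uv}^2\ge0.99$, some edge lies at distance less than $\frac12$ from $(y_i,y_j)$. The integers nearest to $y_1,\dots,y_s$ therefore form a clique.

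There are $m=7\binom s2$ inequalities and $k=4\binom s2$ quadratic forms. Rescale the ball to radius one, and divide the matrices of the forms by $2kK^2R^2$. Then (2.1) holds and $\|c_j\|=2kK^2R^2$ for $j\ge1$. With $\varepsilon=1/(200kK^2R^4)$, every $\varepsilon$-solution yields a clique. Running the supposed algorithm with a time limit and checking its output would thus decide the clique problem in fixed-parameter time. □

**Concluding remarks** At a fixed accuracy, the dimension $n$ contributes only a nearly linear factor to the cost of (P). The remaining cost depends on the number of constraints and on the number of independent Hessians. Our analysis is in exact arithmetic, and the inner solver, with its cost of $\varepsilon^{-O(k^2)}$ up to other factors, is of theoretical interest only. We have not studied the construction in floating point arithmetic. It remains open whether the inner cost can be reduced to $\varepsilon^{-O(k)}$, and whether the optimal kernel exponent is $(k-1)/2$.
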